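# Local Boundedness of θ-Monotone Bifunctions without Interior Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study θ-monotone bifunctions that are lower semicontinuous and quasiconvex in the second variable, assuming that each function $\theta(\cdot,y)$ is locally bounded from below. On the positive cone of a Banach lattice, such a bifunction is shown to be locally bounded from above at $(x_0,y_0)$ whenever $y_0$ is quasi-interior, although the cone may have empty interior. The points $y_0$ at which this holds for all such bifunctions are exactly those that become quasi-interior after the addition of finitely many atoms. We also determine these points for closed order-convex sublattices of Banach lattices with order continuous norm, and for closed convex sets with nonempty interior in any Banach space.

2020 *Mathematics Subject Classification.* Primary 47H05; Secondary 46B42, 52A07.

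*Keywords.* θ-monotone bifunction, local boundedness, quasi-interior point, Banach lattice.

## 1. Introduction

A monotone operator on a Banach space is locally bounded in the interior of its domain [13]. This theorem was extended to algebraic interior points in [6] (see also [16]), to monotone bifunctions in [3], and to σ-monotone operators and bifunctions in [4]. Building on László's θ-monotone operators [10], Alimohammady, Alizadeh, Jahangir, Ramazannejad and Roohi introduced θ-monotone bifunctions in [1].

Their main result [1, Theorem 4.13] concerns a θ-monotone $F:C\times C\to\mathbb R$ that is lower semicontinuous and quasiconvex in the second variable. It gives local boundedness at $(x_0,y_0)$ under two assumptions. First, $y_0\in\operatorname{int}C$. Second, for $y$ near $y_0$, the functions $F(y,\cdot)$ and $\theta(\cdot,y)$ are bounded from below on a ball about $x_0$ that does not depend on $y$. The common ball is dispensed with in [1] under additional reflexivity or convexity hypotheses.

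The first assumption excludes many standard constraint sets, such as the positive cone of $L^p(0,1)$ for $p<\infty$. These sets have no algebraic interior points either. The closest result known to us at non-interior points is due to Alizadeh and Hadjisavvas [3], who treat monotone bifunctions on locally polyhedral subsets of $\mathbb R^n$. Monotone operators on convex sets without interior are studied in [15], with a view to maximality and generic single-valuedness.

In this paper we remove the common ball in every Banach space (Corollary 3.5) and then determine how far the first assumption can be relaxed. Assume only that each $\theta(\cdot,y)$ is bounded from below near $x_0$. Call $y_0$ a *boundedness point* of a closed convex domain $K$ if local boundedness at $(x_0,y_0)$ then always follows. Our main results are these.

1. Every quasi-interior point of the positive cone is a boundedness point, provided the lattice operations are continuous (Theorem 4.4). This covers all Banach lattices and the spaces $W_0^{1,p}$, $1\le p<\infty$.
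2. In a Banach lattice, $y_0$ is a boundedness point of the positive cone if and only if $y_0$ plus a finite sum of atoms is quasi-interior (Theorem 5.2).
3. In a Banach lattice with order continuous norm, there is an exact geometric criterion for all closed order-convex sublattices, in particular for sets given by lower and upper bounds (Theorem 5.3). For these sets quasi-interiority alone is not sufficient.

Section 2 fixes the terminology. Section 3 gives criteria valid for every closed convex set and settles the case of nonempty interior. Section 4 treats quasi-interior points, and Section 5 contains the characterizations. Section 6 applies them to function spaces and to θ-monotone operators.

## 2. Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, and $B(x,r)$ is an open ball. The letter $K$ denotes a nonempty closed convex subset of $X$.

**Definition 2.1.** [1] Let $C\subseteq X$ and let $\theta:C\times C\to(-\infty,0]$ be symmetric. A bifunction $F:C\times C\to\mathbb R$ is *θ-monotone* if
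$$F(x,y)+F(y,x)\le-\theta(x,y)\|x-y\|,\qquad x,y\in C.$$
It is *locally bounded* at $(x_0,y_0)$ if it is bounded from above on a neighborhood of this point in $C\times C$. A multivalued operator $T$ with domain $C$ is *θ-monotone* if $\langle x^*-y^*,x-y\rangle\ge\theta(x,y)\|x-y\|$ whenever $x^*\in T(x)$ and $y^*\in T(y)$.

The tangent cone of $K$ at $y\in K$ is $\mathcal T_K(y):=\operatorname{cl}\bigcup_{n\ge1}n(K-y)$. The point $y$ is *quasi-interior* if $\mathcal T_K(y)=X$, and *quasi-relative interior* if $\mathcal T_K(y)$ is a linear subspace [7]. We call $K$ *polyhedral at* $y$ if it coincides near $y$ with an intersection of finitely many (possibly no) closed half-spaces.

**Theorem 2.2.** (Banakh–Hetman) [5, Theorem 1.1] *Let $N$ be a closed convex subset of a Banach space $E$. Suppose that $N$ is not a finite intersection of closed half-spaces of its closed linear span. Then there is an infinite set $A\subseteq E\setminus N$ such that the segment joining any two distinct points of $A$ meets $N$.*

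We say that $X$ *has continuous lattice operations* if it is a vector lattice in which $x\mapsto x^+$ is norm continuous. Banach lattices have this property, and so does $W_0^{1,p}(\Omega)$ for $1\le p<\infty$ (see [11]). We write $X_+$ for the positive cone and $[u,v]$ for an order interval. An *atom* is an element $e>0$ with $[0,e]\subseteq\mathbb Re$.

**Definition 2.3.** Let $X$ have continuous lattice operations. A *box* is a nonempty closed set $K$ such that $[u\wedge v,u\vee v]\subseteq K$ for all $u,v\in K$.

Thus boxes are the closed order-convex sublattices. They are convex. Translates, real multiples and nonempty intersections of boxes are boxes. Examples are $X_+$ and all order intervals.

We use the following standard facts about a Banach lattice $X$ [2].

- The closure of an ideal is an ideal. The quotient by a closed ideal is a Banach lattice, and the quotient map preserves the lattice operations.
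- A finite-dimensional Banach lattice is lattice isomorphic to some $\mathbb R^d$.
- If $X$ is the direct sum of two ideals, both are projection bands. If the norm is order continuous, every closed ideal is a projection band.
- If $0\le\chi\in X^*$ and $d\in X_+$, the map $X_+\ni x\mapsto\sup_n\chi(x\wedge nd)$ extends to a functional $\psi\in X^*$ with $0\le\psi\le\chi$.

## 3. θ-monotone bifunctions and boundedness points

In this section we reduce local boundedness to a property of the domain.

**Definition 3.1.** A bifunction $F:K\times K\to\mathbb R$ is *admissible at* $x_0\in K$ if

(i) $F(x,\cdot)$ is lower semicontinuous and quasiconvex for every $x\in K$;

(ii) $F$ is θ-monotone for some θ such that, for each $y\in K$, the function $\theta(\cdot,y)$ is bounded from below near $x_0$. Both the bound and the neighborhood may depend on $y$.

A point $y_0\in K$ is a *boundedness point* of $K$ if, for every $x_0\in K$, every bifunction admissible at $x_0$ is locally bounded at $(x_0,y_0)$.

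An *exhaustion* of $K$ is an increasing sequence of closed convex sets with union $K$. A sequence $(a_k)$ of continuous affine functions on $X$ is *escaping at* $y_0$ if the following two conditions hold:

- there are $y_k\in K$ with $y_k\to y_0$ and $a_k(y_k)>0$;
- each $z\in K$ satisfies $a_k(z)>0$ for only finitely many $k$.

The next proposition uses the covering property

$$\text{every exhaustion of $K$ has a member that is a neighborhood of $y_0$ in $K$.}\tag{1}$$

This is a pointwise analogue, for convex sets, of Saxon's Baire-like property [14].

**Proposition 3.2.** *Let $K\subseteq C\subseteq X$ and $x_0\in C$, and let $y_0\in K$ satisfy (1). Let $F:C\times C\to\mathbb R$ be θ-monotone, with every $F(x,\cdot)$ lower semicontinuous on $C$ and quasiconvex on $K$. Suppose that $\theta(\cdot,y)$ is bounded from below near $x_0$ for each $y\in K$. Then $F$ is bounded from above on a neighborhood of $(x_0,y_0)$ in $C\times K$.*

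*Proof.* The sets
$$A_j:=\{y\in K:\ F(x,y)\le j\ \text{ for all }x\in C\cap B(x_0,1/j)\}$$
are closed, convex and increasing. Fix $y\in K$. The function $F(y,\cdot)$ is finite and lower semicontinuous, so it is bounded from below near $x_0$. Since $F(x,y)\le-\theta(x,y)\|x-y\|-F(y,x)$, the point $y$ belongs to some $A_j$. Thus $(A_j)$ is an exhaustion, and (1) gives the conclusion. □

**Theorem 3.3.** *For $y_0\in K$ the following are equivalent.*

(i) *$y_0$ is a boundedness point of $K$.*

(ii) *For every single-valued monotone $T:K\to X^*$, the bifunction $\langle T(x),y-x\rangle$ is locally bounded at $(y_0,y_0)$.*

(iii) *There is no escaping sequence at $y_0$.*

(iv) *Property (1) holds.*

*Proof.* The implication (i)⇒(ii) is immediate, and (iv)⇒(i) follows from Proposition 3.2.

(ii)⇒(iii): Let $(a_k)$ be escaping, with points $y_k$ and linear parts $\varphi_k$. After discarding finitely many terms, $a_k(y_0)\le0$ for all $k$. Choose $x_k$ in the open segment from $y_0$ to $y_k$ with $a_k(x_k)>0$. Whenever $a_j(x_k)>0$, we have $\varphi_j(x_k-y_0)>0$ and hence $\varphi_j(y_k-x_k)>0$. In particular, we can multiply each $a_k$ by a positive constant so that $a_k(x_k)\varphi_k(y_k-x_k)\ge k$. Put
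$$T(x):=\sum_j a_j(x)^+\varphi_j,\qquad x\in K.$$
At each point only finitely many terms are nonzero, and each summand is monotone. So $T$ is monotone, while $\langle T(x_k),y_k-x_k\rangle\ge k$. This contradicts (ii).

(iii)⇒(iv): Suppose that no member of an exhaustion $(A_k)$ is a neighborhood of $y_0$ in $K$. We may assume that $A_1\ne\emptyset$. Choose $y_k\in K\setminus A_k$ with $y_k\to y_0$. Separation gives continuous affine $a_k$ with $a_k(y_k)>0$ and $a_k\le0$ on $A_k$. This sequence is escaping. □

**Remark 3.4.** If $y_0$ is not a boundedness point, local boundedness fails for every choice of $x_0$. Indeed, for an escaping sequence the function $f:=\sum_k k\,a_k^+/a_k(y_k)$ is finite, convex and lower semicontinuous on $K$. The monotone bifunction $F(x,y):=f(y)-f(x)$ satisfies $F(x_0,y_k)\to\infty$.

The next corollary contains Proposition 4.10, Theorem 4.13 and Corollaries 4.14 and 4.15 of [1].

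**Corollary 3.5.** *Let $C\subseteq X$, $x_0\in C$ and $y_0\in\operatorname{int}C$. Let $F:C\times C\to\mathbb R$ be θ-monotone, and lower semicontinuous and quasiconvex in the second variable. Suppose that, for each $y$ near $y_0$, the function $\theta(\cdot,y)$ is bounded from below on some neighborhood of $x_0$, which may depend on $y$. Then $F$ is locally bounded at $(x_0,y_0)$.*

*Proof.* Let $y_0=0$, let $K$ be a small closed ball about $0$, and let $(A_j)$ exhaust $K$. The sets $A_j\cap(-A_j)$ cover $K$, so one of them has an interior point by Baire's theorem. Being convex and symmetric, it is a neighborhood of $0$. Now apply Proposition 3.2. □

**Lemma 3.6.** *Let $0\in K$, and let $0$ be a boundedness point of a closed convex set $K'$. Let $\Pi$ be a polytope with $K'+\Pi\subseteq K$. Suppose that $(K'\cap U)+\Pi$ is a neighborhood of $0$ in $K$ for every neighborhood $U$ of $0$ in $X$. Then $0$ is a boundedness point of $K$.*

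*Proof.* Let $(A_j)$ exhaust $K$. For each vertex $p$ of $\Pi$, the sets $K'\cap(A_j-p)$ exhaust $K'$. Hence there are $j$ and $U$ such that $(K'\cap U)+p\subseteq A_j$ for all vertices $p$. By convexity, $(K'\cap U)+\Pi\subseteq A_j$. □

**Lemma 3.7.** *Let $0$ be a boundedness point of $K$ and put $Y:=\operatorname{cl}\operatorname{span}K$. Then the cone $N:=\{\varphi\in Y^*:\varphi\le0\text{ on }K\}$ is generated by finitely many functionals $\psi_1,\dots,\psi_m$, and*
$$\mathcal T_K(0)=\{y\in Y:\psi_i(y)\le0,\ i=1,\dots,m\}.$$

*Proof.* Suppose that $N$ is not a finite intersection of closed half-spaces of its closed span. Theorem 2.2 gives distinct $\varphi_k\in Y^*\setminus N$, any two of which are joined by a segment meeting $N$. No two of them are positive at the same point of $K$. Each of them is positive somewhere on $K$, and hence at points of $K$ arbitrarily close to $0$. Their Hahn–Banach extensions form an escaping sequence, which is a contradiction.

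So $N$ is such a finite intersection. Since $N\cap(-N)=\{0\}$, the finitely many functionals defining the half-spaces have trivial common kernel. Thus $N$ is a finite-dimensional polyhedral cone, and it is finitely generated. The formula follows from the bipolar theorem. □

We can now describe the boundedness points in the setting of [1]. In $\mathbb R^n$, the sufficiency part for monotone bifunctions goes back to [3]. The analogous statement on continuity of convex functions in $\mathbb R^n$ is due to Gale, Klee and Rockafellar [9] and to Ernst [8].

**Proposition 3.8.** *If $\operatorname{int}K\ne\emptyset$, then $y_0\in K$ is a boundedness point if and only if $K$ is polyhedral at $y_0$.*

*Proof.* Let $y_0=0$. Suppose that $K$ coincides near $0$ with $\Gamma=\{\psi_1\le0,\dots,\psi_m\le0\}$. Let $L:=\bigcap_i\ker\psi_i$, and let $M$ be a finite-dimensional complement of $L$. Take for $K'$ a small closed ball of $L$ about $0$, and for $\Pi$ the intersection of $\Gamma$ with a small cube of $M$ centered at $0$. Corollary 3.5, applied in $L$, and Lemma 3.6 show that $0$ is a boundedness point.

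Conversely, let $0$ be a boundedness point. By Lemma 3.7, the cone $\Gamma:=\mathcal T_K(0)$ is polyhedral and $N$ is finite-dimensional. Suppose that $K$ is not a neighborhood of $0$ in $\Gamma$. Then both $(\operatorname{int}\Gamma)\setminus K$ and $\operatorname{int}K$ have points arbitrarily close to $0$. Joining such points, we find $y_k\in\partial K\cap\operatorname{int}\Gamma$ with $y_k\to0$.

Choose $\varphi_k\in X^*$ of norm one with $\varphi_k(y_k)=\sup_K\varphi_k$. If $B(c,r)\subseteq K$, then $\varphi_k(c)+r\le\varphi_k(y_k)\to0$. So all weak\* cluster points of $(\varphi_k)$ lie in $N\setminus\{0\}$. Pass to a subsequence that converges at finitely many vectors separating the points of $\operatorname{span}N$. It has a unique cluster point $\varphi$, and hence converges weak\* to $\varphi$. Put
$$a_k(z):=\varphi_k(z-y_k)-\varphi(z)/k.$$
Since $y_k\in\operatorname{int}\Gamma$, we have $\varphi(y_k)<0$ and so $a_k(y_k)>0$. Let $z\in K$. If $\varphi(z)=0$, then $a_k(z)\le0$ for all $k$. Otherwise $a_k(z)\to\varphi(z)<0$. Thus $(a_k)$ is escaping, which is a contradiction. □

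## 4. Local boundedness at quasi-interior points

In this section $X$ has continuous lattice operations. For $q\in K$ and $n\ge1$ put
$$K_n(q):=\{z\in K:\ q+(q-z)/n\in K\}.$$
If $0\in K$, we write $K_n:=K_n(0)=K\cap(-nK)$. These sets increase with $n$, and they are boxes when $K$ is a box. The following condition at $y_0\in K$ will be decisive:

$$\text{for each $\delta\in(0,1)$ there is $n$ such that $\delta K+(1-\delta)K_n(y_0)$ is a neighborhood of $y_0$ in $K$.}\tag{E}$$

It holds at every point of $K=X_+$, because then $0\in K_1(y_0)$ and $\delta K=K$.

Our first lemma is a continuous form of the Riesz decomposition. It implies that the midpoint map of a box is open, which is the stability property studied in [12].

**Lemma 4.1.** *For each $m$ there is a continuous map $(z,u)\mapsto z'$ from $X^m\times X^m$ to $X^m$ such that*
$$\sum_iz_i'=\sum_iu_i,\qquad z_i'\in[z_i\wedge u_i,z_i\vee u_i],\qquad |z_i'-z_i|\le\Big|\sum_l(u_l-z_l)\Big|.$$
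*In particular, $z_i'$ lies in every box containing $z_i$ and $u_i$, and $z'=z$ when $\sum_i u_i=\sum_i z_i$.*

*Proof.* Put $h:=\sum_l(u_l-z_l)$. For $0\le i\le m$, let
$$P_i:=h^+\wedge\sum_{l\le i}(u_l-z_l)^+,\qquad Q_i:=h^-\wedge\sum_{l\le i}(u_l-z_l)^-.$$
Then $P_0=Q_0=0$, $P_m=h^+$ and $Q_m=h^-$. Moreover,
$$0\le P_i-P_{i-1}\le h^+\wedge(u_i-z_i)^+,\qquad 0\le Q_i-Q_{i-1}\le h^-\wedge(u_i-z_i)^-.$$
Take $z_i':=z_i+(P_i-P_{i-1})-(Q_i-Q_{i-1})$. □

The next proof uses a truncation familiar from the theory of polyhedric sets (see [17]).

**Lemma 4.2.** *Let $K$ be a box containing $0$ and put $J:=\operatorname{cl}\operatorname{span}K_1$. Then $\operatorname{span}K_1$ is an ideal,*
$$J=\mathcal T_K(0)\cap(-\mathcal T_K(0)),\qquad\text{and}\qquad K\cap J\subseteq\operatorname{cl}\bigcup_nK_n.$$

*Proof.* The set $K_1$ is a symmetric box, so $[-|u|,|u|]\subseteq K_1$ for $u\in K_1$. Hence $\operatorname{span}K_1=\bigcup_nnK_1$ is an ideal. Clearly $J\subseteq\mathcal T_K(0)\cap(-\mathcal T_K(0))$.

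The map $\tau(u,v):=(u^+\wedge v^+)-(u^-\wedge v^-)$ is continuous, and $\tau(u,u)=u$. Its value lies in $[-u^-,u^+]\cap[-v^-,v^+]$. If $\pm x\in\mathcal T_K(0)$, there are integers $n_k$ and points $u_k\in n_kK$, $v_k\in-n_kK$ with $u_k\to x$ and $v_k\to x$. The points $\tau(u_k,v_k)\in n_kK_1$ converge to $x$, so $x\in J$. If also $x\in K$, the points $\tau(x,v_k)\in K_{n_k}$ converge to $x$. □

For $K=X_+-y_0$ we have $K_1=[-y_0,y_0]$. So $y_0$ is quasi-interior in $X_+$ exactly when the ideal it generates is dense. This is the usual meaning of the term in Banach lattices.

Baire's theorem, applied to $K$, gives an open set at an uncontrolled location. To reach a prescribed point, we apply it also to the tuples having that point as their average.

**Lemma 4.3.** *Let $(A_j)$ be an exhaustion of a box $K$, let $q\in K$ and let $n\ge1$. Then some $A_j$ contains a neighborhood of $q$ in $K_n(q)$.*

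*Proof.* Assume that $q=0$. The set
$$Z:=\{(z_0,\dots,z_n)\in K^{n+1}:z_0+\dots+z_n=0\}$$
is nonempty and closed, and it is covered by the closed sets $A_j^{n+1}$. Hence there are $j$ and a nonempty relatively open set $O\subseteq Z$ with $O\subseteq A_j^{n+1}$. Fix $z\in O$. Each $-z_i$ is a sum of $n$ points of $K$, so $z_i\in K_n$.

For $y\in K_n$, apply Lemma 4.1 to $z$ and $(y,\dots,y)$. We obtain points $z_i(y)\in K_n$ with average $y$, and $z_i(y)\to z_i$ as $y\to0$.

Fix $i$. Since $-z_i(y)/n\in K$, we can apply Lemma 4.1 again, now in $K$, to $(z_l)_{l\ne i}$ and the $n$-tuple with all entries $-z_i(y)/n$. This gives points of $K$, indexed by $l\ne i$, whose sum is $-z_i(y)$. They converge to the corresponding $z_l$ as $y\to0$, because $\sum_{l\ne i}z_l=-z_i$. Together with $z_i(y)$ in position $i$, they form an element of $Z$ that tends to $z$.

Consequently $z_i(y)\in A_j$ for every $i$, once $y\in K_n$ is small enough. By convexity, $y\in A_j$. □

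**Theorem 4.4.** *A point $y_0\in K$ is a boundedness point of $K$ in each of the following cases.*

(i) *$X$ has continuous lattice operations, $K=X_+$, and $y_0$ is quasi-interior.*

(ii) *$X$ is a Banach lattice, $K$ is a box, $y_0$ is quasi-relative interior, and (E) holds.*

*Proof.* Replace $K$ by $K-y_0$, so that the point under consideration is $0$. Let $(A_j)$ be an exhaustion. By Baire's theorem, some $A_j$ contains a nonempty relatively open subset $V$ of $K$. Since $\mathcal T_K(0)$ is a subspace, Lemma 4.2 shows that $\bigcup_mK_m$ is dense in $K$. Choose $m$ and $z\in V\cap K_m$, and put
$$\delta:=\frac1{2m+1},\qquad q:=-\frac z{2m}.$$
Then $2q\in K$, $q\in K_1$ and $\delta z+(1-\delta)q=0$.

There is $n$ such that every sufficiently small $y\in K$ can be written as
$$y=\delta s(y)+(1-\delta)w(y),\qquad s(y)\in K,\quad w(y)\in K_n.$$
In case (ii) this is (E). In case (i) take $n=1$, $w(y):=-y_0$ and $s(y):=(y+y_0)/\delta-y_0$.

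Apply Lemma 4.1 to the pairs $(\delta z,(1-\delta)q)$ and $(\delta s(y),(1-\delta)w(y))$, whose entries lie in the boxes $\delta K$ and $(1-\delta)K_n$. We obtain
$$y=\delta z(y)+(1-\delta)q(y),\qquad z(y)\in K,\quad q(y)\in K_n,\tag{2}$$
where $z(y)\to z$ and $q(y)\to q$ as $y\to0$. In case (i) the convergence follows from continuity. In case (ii) it follows from the bounds $\delta|z(y)-z|\le|y|$ and $(1-\delta)|q(y)-q|\le|y|$.

Next, $K_n\subseteq K_{2n+1}(q)$. Indeed, for $w\in K_n$,
$$q+\frac{q-w}{2n+1}=\frac{n+1}{2n+1}(2q)+\frac n{2n+1}\Big(-\frac wn\Big)\in K.$$
By Lemma 4.3 we may therefore increase $j$ so that $A_j$ also contains a neighborhood of $q$ in $K_n$. For small $y\in K$, both $z(y)$ and $q(y)$ then belong to $A_j$, and (2) gives $y\in A_j$. This proves (1). □

Condition (E) cannot be weakened.

**Proposition 4.5.** *Every boundedness point of a box in a Banach lattice satisfies (E).*

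*Proof.* Let the point be $0$, and suppose that (E) fails for some $\delta$.

The convex sets $L_k:=\delta K+(1-\delta)K_k$ are closed. To see this, take $v_i\in L_k$ with $\sum_i\|v_{i+1}-v_i\|<\infty$. By Lemma 4.1 we can write inductively $v_i=s_i+w_i$, with $s_i\in\delta K$, $w_i\in(1-\delta)K_k$ and $\|s_{i+1}-s_i\|\le\|v_{i+1}-v_i\|$. Both $(s_i)$ and $(w_i)$ converge, so $\lim_i v_i\in L_k$.

Choose $y_k\in K\setminus L_k$ with $y_k\to0$. Separation gives $\varphi_k\in X^*$ such that
$$\varphi_k(y_k)>\delta\alpha_k+(1-\delta)\beta_k,\qquad\text{where }\alpha_k:=\sup_K\varphi_k,\quad\beta_k:=\sup_{K_k}\varphi_k.$$
It follows that $0\le\beta_k<\alpha_k<\infty$. The affine function $b_k:=(\varphi_k-\beta_k)/(\alpha_k-\beta_k)$ satisfies
$$b_k\le1\text{ on }K,\qquad b_k\le0\text{ on }K_k,\qquad b_k(y_k)>\delta.$$

Let $\ell_k$ be the Lipschitz constant of $b_k$. We claim that
$$\lambda b_k(z)\le\frac1k+\ell_k\|\lambda z+(1-\lambda)w\|,\qquad z,w\in K,\quad 0\le\lambda\le1.\tag{3}$$
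This is clear if $\lambda\le1/k$. Otherwise apply Lemma 4.1 to $(\lambda z,(1-\lambda)w)$ and $(0,0)$. We get $\hat z\in K$ with $\lambda\hat z\in-(1-\lambda)K$ and $\lambda\|\hat z-z\|\le\|\lambda z+(1-\lambda)w\|$. Then $\hat z\in K_k$, so $b_k(\hat z)\le0$, and (3) follows.

By (3), the convex hull of $K\times\{0\}$ and the graph of $b_k|_K$ is disjoint from the open convex set $\{(y,r):r>1/k+\ell_k\|y\|\}$. The latter set projects onto $X$, so a separating hyperplane is the graph of a continuous affine function $c_k$. Thus
$$c_k\ge\max\{b_k,0\}\text{ on }K,\qquad c_k(0)\le1/k.$$

Since $y_k\to0$, we can pass inductively to a subsequence, relabeled by $k$, such that $\sum_kc_k(0)<\delta/4$ and $\sum_{j<k}c_j(y_k)<\delta/2$ for every $k$. Put
$$a_k:=b_k-\frac\delta2-\sum_{j<k}c_j.$$
Then $a_k(y_k)>0$. Suppose that $z\in K$ and $a_k(z)>0$ for infinitely many $k$. Since $b_k(z)\le1$, we get $\sum_jc_j(z)\le1$. But $c_k(z)\ge b_k(z)>\delta/2$ for infinitely many $k$, which is impossible. Hence $(a_k)$ is escaping, contrary to Theorem 3.3. □

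## 5. Boundedness points of positive cones and boxes

We now drop the assumption of quasi-interiority. In this section $X$ is a Banach lattice. For a box $K$ and $y_0\in K$, put
$$Y:=\operatorname{cl}\operatorname{span}(K-y_0),\qquad J:=\operatorname{cl}\operatorname{span}\big((K-y_0)\cap(y_0-K)\big).$$
By Lemma 4.2, $J$ is a closed ideal. We denote its disjoint complement by $J^d$.

**Lemma 5.1.** *If $y_0$ is a boundedness point of the box $K$, then $\dim Y/J<\infty$ and (E) holds. The converse is true if $J$ is a projection band.*

*Proof.* Let $y_0=0$. The first assertion follows from Lemmas 3.7 and 4.2 and Proposition 4.5.

For the converse, let $P$ be the band projection onto $J$, and put $K':=K\cap J$ and $K'':=K\cap J^d$. For $u\in K$, both $Pu$ and $u-Pu$ lie in $[-u^-,u^+]\subseteq K$. For $u\in K'$ and $v\in K''$, disjointness gives
$$u+v\in[-(u^-\vee v^-),\,u^+\vee v^+]\subseteq K.$$
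Hence $K=K'+K''$.

Since $K_1\subseteq K'\subseteq J$, we have $\mathcal T_{K'}(0)=J$. Applying $P$ to the decompositions in (E) shows that the box $K'$ satisfies (E) at $0$. By Theorem 4.4, $0$ is a boundedness point of $K'$.

The space $\operatorname{span}K''\subseteq Y\cap J^d$ is finite-dimensional. It is an ideal, because it contains $[-u^-,u^+]$, and hence the ideal generated by $u$, for each $u\in K''$. Identify it with $\mathbb R^d$. The box $K''$ is then a product of closed intervals, so some polytope $\Pi\subseteq K''$ is a neighborhood of $0$ in $K''$. Since $P$ is continuous, Lemma 3.6 applies. □

**Theorem 5.2.** *Let $X$ be a Banach lattice. A point $y_0\in X_+$ is a boundedness point of $X_+$ if and only if there are atoms $v_1,\dots,v_d$, with $d\ge0$, such that $y_0+v_1+\dots+v_d$ is quasi-interior. In particular, if $X$ has no atoms, the boundedness points of $X_+$ are exactly its quasi-interior points.*

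*Proof.* Here $Y=X$, condition (E) holds, and $J$ is the closed ideal generated by $y_0$.

Suppose that such atoms exist. Each atom belongs either to $J$ or to $J^d$. Let $M$ be the span of those $v_i$ that lie in $J^d$. Then $M$ is a finite-dimensional ideal, and $J+M$ is a closed ideal containing a quasi-interior point. So $X=J\oplus M$, and Lemma 5.1 applies.

Conversely, let $y_0$ be a boundedness point. By Lemma 5.1, $X/J$ is lattice isomorphic to some $\mathbb R^d$. If $d=0$, we are done. Otherwise there are real lattice homomorphisms $\varphi_1,\dots,\varphi_d\in X^*$ with common kernel $J$, and $e_1,\dots,e_d\in X_+$ with $\varphi_l(e_i)=\delta_{li}$. Fix $i$, write $e:=e_i$ and $\varphi:=\varphi_i$, and put
$$u_k:=(e-ky_0)^+=e-(e\wedge ky_0).$$
This sequence decreases, lies in $[0,e]$, and satisfies $\varphi_l(u_k)=\delta_{li}$.

*Step 1: the sequence $(u_k)$ converges.* Suppose not. By monotonicity, there is $\varepsilon>0$ such that for every $k$ we can find $m>k$ for which $g_k:=u_k-u_m$ has norm greater than $\varepsilon$. Note that $0\le g_k\le u_k$ and $g_k\le(m-k)y_0$. Choose a positive $\chi_k\in X^*$ of norm one with $\chi_k(g_k)>\varepsilon$, and define
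$$\psi_k(x):=\sup_r\chi_k(x\wedge rg_k),\qquad x\in X_+.$$
Then $\psi_k$ extends to a positive functional with $\|\psi_k\|\le1$ and $\psi_k(e)>\varepsilon$.

The element $(ky_0-e)^+$ is disjoint from $g_k$, so $\psi_k$ vanishes on it. Hence $\psi_k(y_0)\le\|e\|/k$. It follows that $\psi_k\to0$ pointwise on $J$.

For fixed $k,r$ and $n\ge r(m-k)$, we have $\psi_k(e\wedge ny_0)\ge\chi_k(e\wedge rg_k)$. Therefore $\psi_k(u_n)\to0$ as $n\to\infty$. Choose $n(k)$ with $\psi_k(u_{n(k)})<1/k$, and put
$$y_k:=\Big(y_0-\frac ek\Big)^++\frac{u_{n(k)}}k,\qquad a_k:=\frac\varphi k-\psi_k.$$
Then $y_k\in X_+$, $y_k\to y_0$ and
$$a_k(y_k)=\frac1{k^2}-\frac{\psi_k(u_{n(k)})}k>0.$$

Let $z\in X_+$. If $\varphi(z)=0$, then $a_k(z)\le0$ for all $k$. If $\varphi(z)>0$, then the relation $z-\sum_l\varphi_l(z)e_l\in J$ gives $\liminf_k\psi_k(z)\ge\varepsilon\varphi(z)>0$, so $a_k(z)<0$ for large $k$. Thus $(a_k)$ is escaping, which is a contradiction.

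*Step 2: the limit $v_i:=\lim_k u_k$ is an atom.* We have $y_0\le(y_0-e/k)^++e/k$, and the first summand is disjoint from $u_k$. Hence $0\le v_i\wedge y_0\le u_k\wedge y_0\le e/k$ for every $k$. So $v_i\wedge y_0=0$, that is, $v_i\in J^d$. Also $\varphi_l(v_i)=\delta_{li}$. If $0\le w\le v_i$, then $w-\varphi_i(w)v_i\in J\cap J^d=\{0\}$. Thus $v_i$ is an atom.

Finally, the closed ideal generated by $y_0+v_1+\dots+v_d$ contains $J+\operatorname{span}\{v_1,\dots,v_d\}=X$. □

**Theorem 5.3.** *Let $K$ be a box in a Banach lattice with order continuous norm. A point $y_0\in K$ is a boundedness point if and only if $\dim Y/J<\infty$ and (E) holds.*

*Proof.* The closed ideal $J$ is a projection band, so Lemma 5.1 applies. □

## 6. Function spaces and θ-monotone operators

For pointwise constraints in $L^p$, Theorem 5.3 takes an explicit form.

**Corollary 6.1.** *Let μ be σ-finite and atomless, let $1\le p<\infty$, and let $g,h$ be measurable extended-real functions. Let*
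$$y_0\in K:=\{y\in L^p(\mu):g\le y\le h\},$$
*and put $\alpha:=\min\{y_0-g,h-y_0\}$ and $\beta:=\max\{y_0-g,h-y_0\}$. Then $y_0$ is a boundedness point if and only if both of the following hold:*

(i) *$\alpha>0$ almost everywhere on $\{\beta=\infty\}$;*

(ii) *for some $n$, $\beta\le n\alpha$ almost everywhere on $\{\beta<\infty\}$.*

*Proof.* After a translation and a change of sign on a measurable set, we have $y_0=0$ and
$$K=\{-\alpha\le y\le\beta\},\qquad K_n=\{-\alpha\le y\le\min\{\beta,n\alpha\}\}.$$
Then $J=L^p(\{\alpha>0\})$ and $Y=L^p(\{\beta>0\})$. So $\dim Y/J<\infty$ exactly when $\{\alpha=0<\beta\}$ is null. Under (ii), this is equivalent to (i). It remains to show that (E) is equivalent to (ii).

If (ii) fails, then for each $n$ the set $\{n\alpha<\beta<\infty\}$ has subsets $A$ of positive measure with $\|\beta1_A\|_p$ arbitrarily small. The functions $\beta1_A$ belong to $K$ but not to $\delta K+(1-\delta)K_n$. So (E) fails.

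If (ii) holds and $y\in K$, put $s=w=y$ on $\{\beta<\infty\}$. On $\{\beta=\infty\}$ put $s=y^+/\delta-y^-$ and $w=-y^-$. Then $s\in K$, $w\in K_n$ and $y=\delta s+(1-\delta)w$. □

**Example 6.2.** In $L^2(0,1)$, the sets $\{y\ge0\}$ and $\{0\le y\le2\}$ have empty interior. The constant function $1$ is a boundedness point of both. The function $y_0(t)=t$ is quasi-interior in both, but it is a boundedness point only of the first.

**Corollary 6.3.** *Let $\Omega\subseteq\mathbb R^N$ be nonempty, open and bounded, let $X=W_0^{1,p}(\Omega)$ with $1\le p<\infty$, and let $g\in X$. Every quasi-interior point of the obstacle set $\{y\in X:y\ge g\}$ is a boundedness point. If $1<p\le N$, there are no other boundedness points.*

*Proof.* We may assume that $g=0$. The first assertion is Theorem 4.4(i).

Let $1<p\le N$, and suppose that $y_0\ge0$ is not quasi-interior. Then some nonzero positive $\varphi\in X^*$ vanishes at $y_0$. On $C_c^\infty(\Omega)$ it is given by a nonzero positive Radon measure ν. Points have zero $p$-capacity, so ν has no atoms. Hence there are $\zeta_k\in C_c^\infty(\Omega)$, $k\in\mathbb N$, with disjoint supports, $0\le\zeta_k\le1$ and $\int\zeta_k\,d\nu>0$. The functionals $u\mapsto\varphi(\zeta_ku)$ are continuous, positive and linearly independent, and they vanish at $y_0$. By Lemma 3.7, applied to $X_+-y_0$, the point $y_0$ is not a boundedness point. □

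For operators we obtain a one-sided form of Rockafellar's theorem.

**Corollary 6.4.** *Let $X$ be a Banach lattice, let $T$ be a θ-monotone operator with domain $X_+$, and let $y_0\in X_+$ be quasi-interior. Suppose that each $\theta(\cdot,y)$ is bounded from below near $y_0$. Then there are $r,M>0$ such that*
$$\|(x^*)^+\|\le M\quad\text{and}\quad\langle|x^*|,x\rangle\le M$$
*for all $x\in X_+\cap B(y_0,r)$ and $x^*\in T(x)$.*

*Proof.* The bifunction $G_T(x,y):=\sup_{x^*\in T(x)}\langle x^*,y-x\rangle$ is real-valued and θ-monotone [1, Proposition 4.6(i)]. It is convex and lower semicontinuous in $y$. By Theorem 4.4, there are $r,M_0>0$ with $G_T\le M_0$ on $(X_+\cap B(y_0,2r))^2$.

Let $x\in X_+\cap B(y_0,r)$ and $x^*\in T(x)$. Taking $y=x+h$ with $h\ge0$ and $\|h\|\le r$ gives $\|(x^*)^+\|\le M_0/r$. Taking $y=(1-t)x$ with $t:=r/(r+\|y_0\|)$ gives $-\langle x^*,x\rangle\le M_0/t$. Now use $|x^*|=2(x^*)^+-x^*$. □

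**Remark 6.5.** The negative parts need not be bounded in norm. Let $T$ be the normal cone operator of $\ell^2_+$. Finitely supported points $x$ are dense in $\ell^2_+$, and $-te_k\in T(x)$ for all $t>0$ whenever $x_k=0$.
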